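# Slow Recovery of Preflow Balancing for Distributed Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The local multicommodity flow algorithm of Kamath, Palmon and Plotkin recovers from any change of topology that preserves feasibility. After $O(m^2\epsilon^{-2}\log(mk))$ rounds it again satisfies a $(1-\epsilon)$-fraction of each of the $k$ demands. We show that this bound is tight for small $\epsilon$. For large $n$, all $n\le m\le n^2$, and $2^{-\sqrt n}\le\epsilon\le(\log n)^{-13}$, we construct a network with $\Theta(n)$ nodes and $\Theta(m)$ edges in which two edge failures cost $\Omega(m^2\epsilon^{-2}\log(mk))$ rounds. Its diameter and its number of commodities are only $O(\log(n/\epsilon))$.

We also determine how much can be gained by replacing the algorithm's exponential potential. We consider a class of even convex potentials with regular, not too steep, growth, which includes every fixed power $|x|^p$ with $p\ge 2$. For the same range of $\epsilon$ and for $m^{1+\Omega(1)}\le k\le m^{10}$ commodities, which may share endpoints, the best worst-case recovery time in this class is $\Theta(m^2\epsilon^{-2}\log k)$.

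## 1 Introduction

In the multicommodity flow problem, $k$ commodities share the edge capacities of one network, and each has a demand to be shipped from its source to its sink. Kamath, Palmon and Plotkin [8] gave a distributed algorithm whose only state is the current preflow. In each round, every node divides its excess among its edges. Every edge then changes its flow so as to minimize a convex potential of the excesses it received. We call this method *preflow balancing*. With an exponential potential it reaches an $\epsilon$-approximate flow from any preflow in $O(m^2\epsilon^{-2}\log(mk))$ rounds. It therefore recovers from edge failures within this time, a property that [8] singles out as perhaps its most important.

This bound looks pessimistic. On a dense graph it exceeds $n^4$. If capacities never bind, the excess of each commodity evolves as a lazy random walk, and $O(mn\log(1/\epsilon))$ rounds suffice. One might therefore hope to replace a factor of $m$ by the length of the flow paths, or to improve the dependence on $\epsilon$, through a better analysis or a better potential.

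In this paper we rule out these improvements for $2^{-\sqrt n}\le\epsilon\le(\log n)^{-13}$. Theorem 5.1 shows that the algorithm of [8] can need $\Omega(m^2\epsilon^{-2}\log(mk))$ rounds to recover from two edge failures. This holds at every edge density, even when all demands can be routed on paths of $O(\log(n/\epsilon))$ edges. The bad state is one that the algorithm itself reaches from the zero flow, in an execution in which three edges come up and then two edges fail.

Theorem 5.2 treats every even potential $\phi$ for which $x\phi''(x)/\phi'(x)$ is at least 1, is nondecreasing, and obeys an explicit upper bound. For $2\le\Gamma\le m^{10}$ it gives a lower bound of $\Omega(m^2\epsilon^{-2}\log\Gamma)$ rounds with $O(\Gamma m)$ commodities, many of which share endpoints. A hyperbolic cosine potential achieves $O(m^2\epsilon^{-2}\log(2k))$ rounds (Theorem 5.3). So for $m^{1+\Omega(1)}\le k\le m^{10}$, no potential in this class removes even the logarithm.

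These results concern recovery by the exact edge minimization in Section 3 of [8]. We prove nothing about constant $\epsilon$, about convergence from the zero flow in a network that never changes, or about algorithms that keep additional state.

Local multicommodity flow algorithms were introduced by Awerbuch and Leighton [1, 2], who balance queues instead of excesses. Muthukrishnan and Suel [11] studied accelerated versions experimentally, and Li and Saranurak [10] gave a related algorithm based on multiplicative weights. We know of no previous lower bound for preflow balancing beyond the $\Omega(mn)$ that comes from slowly mixing random walks. The lower bounds for local load balancing [5, 6] involve one commodity. Klein and Young [9] proved a lower bound of the form $\epsilon^{-2}\log m$ for Dantzig–Wolfe algorithms. Those algorithms combine the answers of a linear optimization oracle, which preflow balancing does not do.

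Our network has three parts.

* A *gear* makes it necessary to reroute a constant amount of flow in order to free a tiny amount of capacity.
* A *brake* commodity is the one that has to be rerouted. It also needs the tiny amount of capacity, so it holds an excess while it moves. This makes every movement dissipate potential.
* A *witness* commodity loses more than an $\epsilon$-fraction of its demand until the brake has moved.

It is known that multicommodity flows can simulate linear equations [4, 7]. Each stage of our gear is built on the $K_{2,3}$ example of Okamura and Seymour [12]. Bounding motion by dissipated energy is a standard idea for gradient flows [3, 13]. The main work here is to show that the potential stays with the brake, although every commodity is free to spread over the whole network.

## 2 Preliminaries and Definitions

An instance consists of a simple undirected graph with capacities $u(e)$ and of commodities $(s_i,t_i,d_i)$. We write $f_i(vw)=-f_i(wv)$ for the flow of commodity $i$ from $v$ to $w$. A *preflow* satisfies the two constraints maintained in [8]: $\sum_i|f_i(e)|\le u(e)$ and $|f_i(e)|\le d_i$.

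The *excess* $\mathrm{Ex}_i(v)$ is the supply at $v$ minus the net outflow from $v$. The supply is $d_i$ at $s_i$, $-d_i$ at $t_i$, and zero elsewhere. The *height* is $h_i(v)=\mathrm{Ex}_i(v)/(d_i\deg v)$. The *volume* of a set of nodes is the sum of their degrees. We write $x^+=\max(x,0)$.

A flow is *contained* in $f_i$ if on every edge it has the same direction and no larger magnitude. By path decomposition, $f_i$ contains an $s_i$–$t_i$ flow of value at least
$$d_i-\sum_{v\ne t_i}\mathrm{Ex}_i(v)^+.\tag{1}$$
A preflow is *$\epsilon$-approximate* if each $f_i$ contains an $s_i$–$t_i$ flow of value $(1-\epsilon)d_i$. By (1), this follows from the condition $\sum_v|\mathrm{Ex}_i(v)|\le\epsilon d_i$ used in [8].

When an edge fails, its flow is discarded. An edge that comes up starts with no flow.

**The algorithm.** In one round of *$\phi$-balancing*, each edge $e=vw$ adds $d_i\Delta_i$ to $f_i(vw)$. The vector $\Delta$ minimizes
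$$\sum_i\phi(h_i(v)-\Delta_i)+\phi(h_i(w)+\Delta_i)$$
subject to the preflow constraints. We call $h_i(v,e)=h_i(v)-\Delta_i$ and $h_i(w,e)=h_i(w)+\Delta_i$ the *shares*. The new height of a node is the average of its shares. For strictly convex $\phi$, the new preflow is unique and depends continuously on the old one.

**Potentials.** We consider strictly convex $C^2$ functions with $\phi(0)=\phi'(0)=0$. Write $\psi=\phi'$ and $\nu(x)=x\phi''(x)/\psi(x)$. We call $\phi$ *regular* if it is even and $\nu$ is at least 1 and nondecreasing on $(0,\infty)$. Examples are $|x|^p$ for $p\ge2$ and $\cosh(\alpha x)-1$.

The algorithm of [8] uses $e^{\alpha x}$ with $\alpha=4\epsilon^{-1}m\log(mk)$. Affine terms do not affect the algorithm, so we use the *exponential* potential $e^{\alpha x}-1-\alpha x$ instead. Its $\nu$ is also at least 1 and nondecreasing, and $\nu(x)\le1+\alpha x$.

From now on $\phi$ is regular or exponential. For $x>0$, the values of $\phi$, $|\psi|$ and $\phi''$ at $-x$ are at most their values at $x$. The functions $\psi(x)/x$, $\phi(x)/x^2$ and $\phi''(x)$ are nondecreasing on $(0,\infty)$.

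For $0<s<1$, the ratio $\psi(sx)/\psi(x)$ is nonincreasing in $x$ and is at least $s^{\nu(x)}$. Integrating over $s$ shows that $x\psi(x)/\phi(x)$ is nondecreasing, and gives
$$\frac{x\psi(x)}{\phi(x)}\le1+\nu(x),\qquad \frac{\phi(cx)}{\phi(x)}\text{ is nondecreasing in }x\text{ for each }c\ge1.\tag{2}$$
We also use, for $x,\tau,\rho\ge0$,
$$\psi(x)\le\psi(\tau)+\rho\ \Longrightarrow\ \phi(x)\le\phi(\tau)+x\rho.\tag{3}$$
Indeed, for $x>\tau$ we have $\phi(x)-\phi(\tau)\le(x-\tau)\psi(x)\le x(\psi(x)-\psi(\tau))$.

**Classes and prices.** Identical commodities that start with identical flows keep identical flows. We group them into *classes*. Class $i$ has $w_i$ members, total demand $D_i$ and total flow $f_i$, and we put $\bar f_i=f_i/D_i$. The total potential is
$$\Phi=\sum_{i,v}w_i\deg(v)\,\phi(h_i(v)).$$

At the end of a round, with $h_i(v)$ now denoting the new heights, define the *prices* $p_i(v)=w_i\psi(h_i(v))$ and $p_i(v,e)=w_i\psi(h_i(v,e))$. For $e=vw$ let $\delta_i(vw)=p_i(v,e)-p_i(w,e)$. The quantity
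$$R=\max_{i,v,e}|p_i(v,e)-p_i(v)|$$
measures how far the round is from equilibrium.

**Lemma 2.1** Let $f$ be the preflow at the end of a round. For every preflow $g$ and every edge $e$,
$$\sum_i\delta_i(e)\,(\bar g_i(e)-\bar f_i(e))\le0.\tag{4}$$
If each $g_i$ is an $s_i$–$t_i$ flow of value $(1+\sigma_i)D_i$, then
$$\sum_i\sigma_i\,(p_i(s_i)-p_i(t_i))+\sum_{i,v}\deg(v)\,p_i(v)h_i(v)\le2R\sum_{i,e}|\bar g_i(e)-\bar f_i(e)|.\tag{5}$$

*Proof:* Inequality (4) is the optimality condition at $e$. Sum it over the edges and replace $\delta_i(vw)$ by $p_i(v)-p_i(w)$, which differs from it by at most $2R$. Collecting the terms at each node gives (5). ∎

Call an edge *free* if its capacity is $\sum_iD_i$. On a free edge the classes are optimized independently. Two consequences of (4) are
$$f_i(vw)>0\ \Longrightarrow\ p_i(v)\ge p_i(w)-2R,\tag{6}$$
$$vw\text{ is free and }|\bar f_i(vw)|<1\ \Longrightarrow\ |p_i(v)-p_i(w)|\le2R.\tag{7}$$

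**Lemma 2.2** Neither the minimization at an edge nor the averaging at a node increases the potential. Suppose $w_i\phi''\le S$ on every interval between a new height of class $i$ and one of its shares. Then the averaging decreases the potential by at least $R^2/(2S)$.

*Proof:* The choice $\Delta=0$ is always allowed. The decrease due to averaging is the sum, over all shares $y$ with corresponding new height $x$, of
$$w_i\int_x^y(\psi(s)-\psi(x))\,ds\ \ge\ \frac{w_i^2}{S}\int_x^y(\psi(s)-\psi(x))\phi''(s)\,ds=\frac{w_i^2(\psi(y)-\psi(x))^2}{2S}.$$
One of these terms equals $R^2/(2S)$. ∎

**Corollary 2.3** In a fixed feasible network, all excesses tend to zero.

*Proof:* Heights and shares are bounded and $\Phi$ converges, so $R\to0$. Apply (5) to an acyclic feasible flow $g$. ∎

## 3 The Hard Network

**The construction.** The parameters are positive integers $a,b,J,K,L$ and a level $\theta>0$. Put $M=ab$ and $\eta=\epsilon/M$. The network will have $m\in[2M,3M]$ edges and $k=(4J+1)K+1$ commodities. Throughout Sections 3 and 4 we assume:

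* **(P1)** $3\le a\le b$, $\ J\le L\le b/10^5$, $\ \epsilon\le L^{-12}$, and $L$ exceeds a sufficiently large absolute constant.
* **(P2)** $2^{-J}\le\theta\le10\eta$ and $m\phi(5\eta)\le KL\phi(\theta)\le m\phi(10\eta)$.
* **(P3)** $\nu(x)\le L(1+x/\eta)$ for all $x>0$. If $\phi$ is exponential, also $\phi(5\eta)\ge k$.

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $\kappa_j=2^{j-J}$, $\lambda=\kappa_0/4$ and $\sigma=L^{-2}$. Let $\gamma$ be the power of two in $[200L\theta,400L\theta)$, and define $\ell$ by $\kappa_\ell=16\gamma$. Then $0<\ell<J$, $\gamma\le\epsilon$, and $\lambda\le\theta/4\le\gamma/(800L)$.

*The gear* has nodes $o,c_0,\dots,c_J$ and edges $e_j=oc_j$ of capacity $\kappa_j$. For $0\le j<J$, stage $j$ adds nodes $x_j,y_j$ and five *inner* edges. The edge $c_jc_{j+1}$ has capacity $\kappa_j$. The edges $ox_j$, $c_jx_j$, $x_jy_j$ and $y_jc_{j+1}$ have capacity $\kappa_j/2$. The stage has four classes with $K$ members each:

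| source, sink | nominal demand | old path | new path |
|---|---|---|---|
| $o,\ c_j$ | $\kappa_j$ | $o\,c_j$ | $o\,c_{j+1}\,c_j$ |
| $o,\ y_j$ | $\kappa_j/2$ | $o\,x_j\,y_j$ | $o\,c_{j+1}\,y_j$ |
| $c_j,\ y_j$ | $\kappa_j/2$ | $c_j\,c_{j+1}\,y_j$ | $c_j\,x_j\,y_j$ |
| $x_j,\ c_{j+1}$ | $\kappa_j/2$ | $x_j\,c_j\,c_{j+1}$ | $x_j\,o\,c_{j+1}$ |

The actual demand of each class is $1-\sigma$ times its nominal demand. At nominal demands, both the old and the new paths exactly fill the inner edges. In addition, the old paths fill $e_j$, while the new paths fill $e_{j+1}$, which is twice as large.

*The brake* is a class $B$ with $K$ members, source $o$, a new sink $z$, and total demand $1+\gamma$. We add:

* a node $r$ and edges $c_Jr$ and $rz$ of capacity 1;
* a path $P$ of $L$ free edges from $o$ to $r$;
* a *bypass* edge $c_\ell z$ of capacity $\gamma$;
* $L$ leaves at $o$ and $10^4L$ leaves at $z$, attached by free edges.

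*The witness* is a single commodity $W$ of demand $D_W=\lambda/(2\epsilon)$. We add two *reservoirs* $U$ and $U'$, each a complete bipartite graph $K_{a,b}$ of free edges. Choose distinct nodes $u_1,u_2,u_3$ on the $a$-side of $U$, and likewise $u_1',u_2',u_3'$ in $U'$. The witness goes from $u_1$ to $u_1'$, and these nodes are joined by an edge $e^*$ of capacity $D_W-\lambda$. Two *links* join $u_3$ to $o$ and $u_3'$ to $c_0$. Each link is a path of $L$ edges of capacity $\lambda$.

Call this network $G$. There are also two *spare* edges, which are not in $G$: the edge $oz$ of capacity $\gamma$ and the edge $u_2u_2'$ of capacity $\lambda$. These are the edges that will fail.

Let $Z'$ consist of $z$ and its leaves. Let $Z$ consist of all nodes outside $Z'\cup U\cup U'$. At most $11L$ edges of $G$ touch $Z$, so its volume is at most $22L$.

**Lemma 3.1** There is a preflow $g$ in $G$ that routes the demands of $B$ and $W$ and the nominal demands of the gear classes. Each class uses $O(L)$ edges. In particular, $G$ is feasible.

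*Proof:* Send half of each nominal demand along its new path in stages $j\ge\ell$, and a quarter in stages $j<\ell$. Send the rest along the old paths. This leaves unused capacity $\lambda$ on $e_0$, $4\gamma$ on $e_\ell$, and $1/2$ on $e_J$.

The brake sends $1/2$ along $o\,c_J\,r\,z$, another $1/2$ along $P$ and $rz$, and $\gamma$ along $o\,c_\ell\,z$. The witness fills $e^*$ and sends $\lambda$ through the links and $e_0$. No class puts more than its actual demand on any edge. ∎

**Analysis of the construction.** The *position* $\xi$ of a preflow is the average of $f_B$ over the edges of $P$, directed from $o$ to $r$.

A preflow is *symmetric* if the members of each class have equal flows and it is invariant under permutations of the $b$-side of either reservoir. By uniqueness of the edge minimizers, an execution that starts from the zero flow stays symmetric. A preflow in $G$ is *trapped* if it is symmetric and
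$$\Phi\le5KL\phi(\gamma/L),\qquad|\xi|\le1/100.$$

We first show that failures lead to a trapped preflow.

**Lemma 3.2** There is an execution from the zero flow in which three edges come up and then the two spare edges fail, leaving the network $G$. The network is connected and feasible throughout. Right after the second failure, the preflow is trapped and $|\xi|\le1/200$.

*Proof:* Start with both spare edges present and with three edges absent: the bypass, one edge of $P$, and one edge of the link at $U'$. This network is feasible, using the old paths and the spare edges.

Consider any symmetric feasible preflow in it. The cut around $Z'$ has capacity $D_B$, so $B$ alone fills $oz$. Similarly, $W$ alone fills $e^*$ and $u_2u_2'$. The remaining edges of $P$ and of the links are bridges that separate no source from its sink, so they carry no flow.

Now bring up the three edges and fail $u_2u_2'$. The only nonzero heights are $h_W(u_2)=2a\eta$ and $h_W(u_2')=-2a\eta$. Run $\lceil\log_2a\rceil\le L$ rounds. Nonzero heights do not reach the gear in this time.

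We claim that in these rounds $W$ equalizes its two shares on every reservoir edge and link edge, and nothing else changes. We check this by induction on the side of $U$; the other side is its mirror image.

* The heights are nonnegative and the total excess is $2\epsilon D_W$. Hence the common height of the $b$-side is at most $2\eta$.
* The other nodes, except $u_2$, stay at height at most $2\eta$ by averaging.
* A link edge therefore carries at most $4L\eta D_W<\lambda$, and a reservoir edge carries $O(\lambda)$ units of $W$. No constraint on $W$ binds on these edges.
* The edge $e^*$ is already full in the downhill direction, so it does not change.

The bound on $h_W(u_2)-2\eta$ halves in each round. At the end, $|h_W|\le4\eta$ everywhere.

Now fail $oz$. This gives $B$ excesses $\pm\gamma$ at two nodes of degree at least $L$. Thus $\xi=0$ and, by (P2),
$$\Phi\le2KL\phi(\gamma/L)+2m\phi(4\eta)\le4KL\phi(\gamma/L).$$

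Finally, run the algorithm from the zero flow in the initial network. By Corollary 2.3, the preflow approaches the compact set of symmetric feasible preflows. The operations above are continuous. Performing them after sufficiently many rounds therefore proves the lemma. ∎

**Lemma 3.3** A trapped preflow has the following properties.

(a) Every class satisfies $\sum_v\deg(v)|h_i(v)|=O(\epsilon)$.

(b) We have $\sum_{v\in Z}\deg(v)h_B(v)^+\le27\gamma$ and $\sum_{v\in Z}\deg(v)|h_B(v)|\le55\gamma$. Some node of $Z'$ has $h_B\ge-\theta$.

(c) Every class satisfies $\sum_e|\bar f_i(e)|=O(L)$, and has $|\bar f_i|<1$ on reservoir edges and leaf edges. Also $|\bar f_B|\le1/50$ on $P$.

*Proof:* Convexity gives $x^+\le\tau(1+\phi(x)/\phi(\tau))$ for every $\tau>0$. By (2) and (P2),
$$\Phi\le5KL\phi(400\theta)\le5m\phi(4000\eta).$$
Taking $\tau=4000\eta$ gives $\sum_v\deg(v)h_i(v)^+\le7m\tau=O(\epsilon)$. The excesses of a class sum to zero, so (a) follows.

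Taking $\tau=\gamma/L$ and summing over $Z$ gives the first bound in (b). The capacities of the cuts show that the total excess of $B$ is at most 0 in $Z'$, and at most $2\lambda\le\gamma$ in absolute value in $U\cup U'$. So the negative excess in $Z$ and the net deficit of $Z'$ add up to at most $28\gamma D_B$. The rest of (b) follows, since $Z'$ has volume at least $2\cdot10^4L$.

For (c), the $b$ reservoir edges at an $a$-side node carry equal flows. Hence the sum of $|\bar f_i|$ over a reservoir is at most $3+O(\epsilon)\le 4$, counting the supply, $e^*$, the link and the excesses. Each term is then at most $4/b$. There are only $O(L)$ other edges. The flow on a leaf edge equals the excess of the leaf. By (b), the flows of $B$ along $P$ differ from $\xi$ by $O(\gamma)$. ∎

For the next two lemmas, give $e_j$ the *standard length* $1/\kappa_j$, and give the inner edges of stage $j$ the length $1/(2\kappa_j)$. The inner edges and $e_{j+1}$ then form a $K_{2,3}$ with equal lengths and with sides $\{o,c_j,y_j\}$ and $\{x_j,c_{j+1}\}$.

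Every class of stage $j$ has its endpoints on one side, and they are at distance $1/\kappa_j$ in the whole gear. Indeed, the lower stages attach only at $o$ and $c_j$, and their edges have length at least $1/\kappa_j$. The higher stages attach only at $o$ and $c_{j+1}$, and by downward induction they contain no $o$–$c_{j+1}$ path shorter than $e_{j+1}$.

The sum of nominal demand times distance over the four classes is $5/2$. The sum of capacity times length over $e_j$ and the inner edges is also $5/2$.

**Lemma 3.4** A trapped preflow is not $\epsilon$-approximate.

*Proof:* Use the standard lengths in the gear. Give $c_Jr$, the bypass and $e^*$ the lengths $1$, $1/\kappa_\ell$ and $1/\kappa_0$, respectively. Give all other edges length zero. After contracting the edges of length zero, these three edges are parallel copies of $e_J$, $e_\ell$ and $e_0$. Thus distances in the gear are unchanged, and the endpoints of $W$ are at distance $1/\kappa_0$.

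Suppose each $f_i$ contains a flow of value $(1-\epsilon)D_i$, and decompose these flows into simple paths. The paths of $B$ that use $P$ traverse all of it, so they carry at most $\xi^+\le1/100$ in total. The other paths of $B$ have length at least 2. Total flow times length is at most total capacity times length, so
$$(1-\epsilon)\Big[(1-\sigma)\frac{5J}2+\frac{D_W}{\kappa_0}+2\Big]-\frac1{50}\le\frac{5J}2+2+\frac1{16}+\frac{D_W-\lambda}{\kappa_0}.$$
Since $(\lambda-\epsilon D_W)/\kappa_0=1/8$, this says $1/8\le1/16+1/50+O(1/L)$, which is false. ∎

**Lemma 3.5** In a trapped preflow, $H=\max_{v\in Z}h_B(v)$ is at least $2\theta$.

*Proof:* Let $\Lambda=1/\kappa_\ell=1/(16\gamma)$. Assign lengths as follows:

* standard lengths on $e_\ell,\dots,e_J$ and on the inner edges of stages $j\ge\ell$;
* length $\Lambda$ on $c_{\ell-1}c_\ell$, $x_{\ell-1}y_{\ell-1}$ and $rz$;
* length 1 on $c_Jr$ and length 2 on the bypass;
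* length zero elsewhere.

Contracting the edges of length zero merges $y_{\ell-1}$ into $c_\ell$. It merges the rest of the lower stages, both reservoirs, and $P$ into $o$. Distances within stages $j\ge\ell$ are unchanged.

The last three classes of stage $\ell-1$ have their endpoints at distance $\Lambda$. That stage contributes $3/4$ both to nominal demand times distance and to capacity times length. So both totals for the gear, leaving out $e_J$, equal $Y=5(J-\ell)/2+3/4$. By (1) and Lemma 3.3(a), the gear classes use at least $(1-\sigma-O(\epsilon))Y=Y-O(1/L)$ of the total capacity times length.

Let $X$ be the total positive excess of $B$ in $Z$. Apply (1) after merging $Z'$ into one node and $U\cup U'$ into another. This gives an $o$–$z$ flow of value at least $1+\gamma-X-2\lambda$. All its paths have length at least $\Lambda$, and those that avoid $P$ have length at least $\Lambda+2$. Therefore
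$$(\Lambda+2)(1+\gamma-X-2\lambda)-\frac1{50}\le2+\Lambda+2\gamma+O(1/L).$$
Since $\Lambda\gamma=1/16$, we get $(\Lambda+2)(X+2\lambda)\ge1/25$. As $\Lambda+2\le1/(8\gamma)$, it follows that $X/D_B\ge\gamma/4$. The volume of $Z$ is at most $22L$, so $H\ge\gamma/(88L)\ge2\theta$. ∎

## 4 The Recovery Time

In this section we show that the position changes slowly. First we prove that when $R$ is small, the brake holds a constant fraction of the potential and has nearly its highest price all along $P$. Then we charge each change of position to the potential that it dissipates.

**Bounds on the prices.** Fix a round in $G$ that ends in a trapped preflow. Let $H$ be as in Lemma 3.5, and put $Q=K\psi(H)$.

**Lemma 4.1** For every class $i$ and node $v$,
$$p_i(t_i)-O(LR)\le p_i(v)\le p_i(s_i)+O(LR),\qquad|p_i(v)|\le p_i(s_i)-p_i(t_i)+O(LR).$$

*Proof:* Direct the edges that carry flow of class $i$ along that flow. The $b$-side nodes of a reservoir have the same successors, so a shortest directed path visits at most two of them. Such a path therefore has $O(L)$ edges. By (6), every node of the set $A$ of nodes that can reach $v$ has price at least $p_i(v)-O(LR)$.

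No flow enters $A$. If $s_i\notin A$ or $t_i\in A$, the total excess of $A$ is thus at most zero. In that case some node of $A$ has nonpositive price, and $p_i(v)\le O(LR)$.

In particular $p_i(t_i)\le O(LR)$. Reversing directions gives $p_i(s_i)\ge-O(LR)$. Hence $p_i(v)\le p_i(s_i)+O(LR)$, whether or not $s_i\in A$. The lower bound is symmetric, and together these bounds give the last claim. ∎

**Lemma 4.2**

(a) Every gear class has $|p_i|=O(L^4R)$ at all nodes.

(b) The witness has $|p_W|\le\psi(5\eta)+O(LR)$ at all nodes.

(c) The brake has $|p_B|\le Q+O(LR)$ at all nodes, and $p_B\ge Q-O(LR)$ on $P$. In the reservoirs, $|p_B|\le K\psi(\theta/M)+O(R)$.

*Proof:* (a) Apply (5) to the preflow of Lemma 3.1. Here $\sigma_i=\sigma/(1-\sigma)$ for the gear classes, and $\sigma_B=\sigma_W=0$. By Lemma 3.3(c), the right side is $O(L^2R)$. Each product $p_i(v)h_i(v)$ is nonnegative. Thus the sum of $p_i(s_i)-p_i(t_i)$ over the $O(L)$ gear classes is at most $O(L^4R)$. By Lemma 4.1, each term is at least $-O(LR)$. So each term is at most $O(L^4R)$, and Lemma 4.1 gives (a).

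(b) By (7), the prices of a class within one reservoir differ by at most $4R$.

Say that a class $i\ne W$ *crosses* if $|f_i(e^*)|$ exceeds the sum of $|f_i|$ on the two link edges at $u_3$ and $u_3'$. A crossing class has negative total excess in the reservoir that it leaves along $e^*$, and positive total excess in the other. Its prices are therefore at most $4R$ in the first and at least $-4R$ in the second. By (6), all its reservoir prices are $O(R)$ in absolute value, and so is $\delta_i(e^*)$.

For any class $i\ne W$, the amount $|f_i(e^*)|$ exceeds $|f_i|$ on the link edge at $u_3$ by at most $O(\epsilon D_i)$. The demands are geometrically spaced. So the sum of these errors over the classes with $D_i<D_W/L$ is $O(\epsilon D_W/L)\le\lambda$. Consequently, if the classes other than $W$ put more than $3\lambda$ on $e^*$, then some class with $D_i\ge D_W/L$ crosses.

Suppose first that $f_W(u_1u_1')\ge D_W-4\lambda$. The excess of $W$ in $U$ is then at most $5\lambda=10\epsilon D_W$, so some node of $U$ has height at most $5\eta$. Hence $p_W(u_1)\le\psi(5\eta)+4R$. Similarly $p_W(u_1')\ge-\psi(5\eta)-4R$, and Lemma 4.1 gives (b).

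Suppose now that $f_W(u_1u_1')<D_W-4\lambda$. If this flow can be increased without changing the others, then (4) gives $\delta_W(u_1u_1')\le0$. Otherwise $e^*$ is full, and some class $i$ with $D_i\ge D_W/L$ crosses. Transferring a little capacity from $i$ to $W$ in (4) gives
$$\delta_W(u_1u_1')\le(D_W/D_i)\,|\delta_i(e^*)|=O(LR).$$
In both cases Lemma 4.1 gives $|p_W|=O(LR)$.

(c) We have $p_B(o)\le Q$. By Lemma 3.3(b) and (7), $p_B(z)\ge-K\psi(\theta)-2R\ge-Q-2R$. Lemma 4.1 gives the first claim, and also $p_B(o)\ge Q-O(LR)$. By (7), this lower bound extends along $P$.

If $B$ crosses, its reservoir prices are $O(R)$. Otherwise its total excess in each reservoir is at most $3\lambda\le\theta$ in absolute value. Its average height there is then at most $\theta/M$ in absolute value, which gives the last claim. ∎

**Lemma 4.3** For an absolute constant $C\ge3$,
$$\Phi\le C\,\big(KL\phi(H)+\epsilon L^5R\big).\tag{8}$$
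Moreover, Lemma 2.2 applies with $S=O\big((L^2Q+L^5R)/\theta\big)$.

*Proof:* Apply (3) to the nonnegative heights, using Lemma 4.2. Take $\tau=0$ for the gear classes and $\tau=5\eta$ for $W$. For $B$, take $\tau=\theta/M$ in the reservoirs and $\tau=H$ on the remaining nodes, whose volume is $O(L)$. By (P2), the terms $\phi(\tau)$ contribute at most
$$2m\phi(5\eta)+2mK\phi(\theta/M)+O(KL\phi(H))=O(KL\phi(H)).$$
By Lemma 3.3(a), the terms $x\rho$ contribute $O(\epsilon L^4R)$ for each of the $O(L)$ classes.

If $\phi$ is even, the negative heights are bounded in the same way. If $\phi$ is exponential, use $\phi(-x)\le\alpha x\le\phi(x)+1$ for $x\ge0$. The positive and negative excesses of a class have equal totals. So the negative heights contribute at most as much as the positive heights plus $2mk$, and $2mk\le2m\phi(5\eta)$ by (P3). This proves (8).

By (2), (P2) and (P3),
$$\psi(5\eta)=O\big(L\phi(5\eta)/\eta\big)=O\big(LK\phi(\theta)/\eta\big)=O(LQ).$$
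Hence the prices of all nodes and shares are $O(LQ+L^4R)$ in absolute value.

Let $x$ lie between a height and one of its shares. If $|x|\le\theta$, or if $\phi$ is exponential and $x<0$, then $w_i\phi''(x)\le K\phi''(\theta)\le11LQ/\theta$. Otherwise (P3) gives $w_i\phi''(x)\le(11L/\theta)\,w_i|\psi(x)|$. The bound on $S$ follows. ∎

**Bounds on the motion.**

**Theorem 4.4** Assume (P1)–(P3). In the execution of Lemma 3.2, the preflow is not $\epsilon$-approximate at any time during the first $\Omega(\nu(\theta)/\theta^2)$ rounds after the second failure.

*Proof:* Count rounds from the second failure. Let $\Phi_t$ and $\xi_t$ be the potential and position after round $t$. Let $T$ be the first time with $|\xi_T|>1/100$. Since $\Phi$ does not increase, the preflow is trapped at all times $t<T$. By Lemma 3.4 it suffices to bound $T$ from below, and we may assume that $T$ is finite.

Let $\omega_t=|\xi_{t+1}-\xi_t|$, so that $\sum_{t<T}\omega_t\ge1/200$. For $t<T$, Lemma 3.3 shows that no constraint on $B$ binds on $P$ in round $t+1$. Each edge of $P$ therefore equalizes the two shares of $B$. The changes telescope, giving
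$$\omega_t=D_B\,\frac{|h_B(o)-h_B(r)|}{2L}=O(\gamma/L)=O(\theta).\tag{9}$$

Fix $1\le t\le T-2$. Let $H,Q,R,S$ refer to round $t$, and put $\rho_t=(\Phi_{t-1}-\Phi_{t+1})/\Phi_t$. We distinguish three types of rounds.

*Type 1: $R>Q/L^2$.* Since $H\le27\gamma$, we have $KL\phi(H)\le LHQ=O(\epsilon L^3R)$. Lemma 4.3 gives $\Phi_t=O(\epsilon L^5R)$ and $S=O(L^5R/\theta)$. By Lemma 2.2, $\rho_t=\Omega(\theta/(\epsilon L^{10}))$. By (9), $\omega_t=O(\epsilon L^{10}\rho_t)$.

In the remaining rounds $R\le Q/L^2$, so $p_B\ge Q/2$ on $P$ by Lemma 4.2(c). Define $x_0$ by $\psi(x_0)=\psi(H)/2$. Then $\theta\le H/2\le x_0\le H$, and $h_B\ge x_0$ on $P$. Lemma 3.3(b) now gives $H=O(\gamma/L)=O(\theta)$. Hence, for all $x\ge x_0$,
$$K\phi''(x)\ge K\phi''(x_0)=\frac{\nu(x_0)Q}{2x_0}=\Omega\Big(\frac{\nu(\theta)Q}{\theta}\Big).$$
Equalizing two such heights that differ by $d$ decreases the potential by at least $K\phi''(x_0)d^2/4$. By (9) and the Cauchy–Schwarz inequality, the sum of $d^2$ along $P$ is at least $L\omega_t^2$. Therefore
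$$\Phi_t-\Phi_{t+1}=\Omega\big(\nu(\theta)\,QL\,\omega_t^2/\theta\big).\tag{10}$$

*Type 2: $R\le Q/L^2$ and $\Phi_t>2CKL\phi(H)$.* Lemma 4.3 gives $\Phi_t=O(\epsilon L^5R)$ and $S=O(L^3Q/\theta)$. By Lemma 2.2,
$$\Phi_{t-1}-\Phi_t=\Omega\big(R^2\theta/(L^3Q)\big).$$
Take the geometric mean of this bound and (10), and use $\nu\ge1$. This gives $\Phi_{t-1}-\Phi_{t+1}=\Omega(R\omega_t/L)$. Thus $\omega_t=O(\epsilon L^6\rho_t)$.

*Type 3: $R\le Q/L^2$ and $\Phi_t\le2CKL\phi(H)$.* For every time $s$, define $\zeta_s\ge0$ by $2CKL\phi(\zeta_s)=\Phi_s$. This sequence is nonincreasing, and $\zeta_0\le400\theta$. In a round of type 3 we have $\zeta_t\le H$. Convexity then gives $\Phi_t-\Phi_{t+1}\le2CLQ(\zeta_t-\zeta_{t+1})$. Comparing with (10) and summing, we obtain
$$\sum_{t\text{ of type 3}}\omega_t^2=O\big(\theta\zeta_0/\nu(\theta)\big)=O\big(\theta^2/\nu(\theta)\big).\tag{11}$$

It remains to show that the other rounds contribute little motion. Since also $\omega_t=O(\epsilon)$, every round of type 1 or 2 satisfies
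$$\omega_t\le O(\epsilon L^{10})\min(1,\rho_t)\le O(\epsilon L^{10})\log_2(\Phi_{t-1}/\Phi_{t+1}).$$
By Lemma 3.5, $\Phi_{T-1}\ge K\phi(\theta)$. By (2) and (P3),
$$\Phi_0/\Phi_{T-1}\le5L\cdot400^{1+\nu(400\theta)}=2^{O(L)}.$$
So these rounds contribute $O(\epsilon L^{11})=O(1/L)$ to $\sum\omega_t$. The times $t=0$ and $t=T-1$ contribute $O(\theta)$.

The rounds of type 3 therefore contribute at least $1/400$. By the Cauchy–Schwarz inequality and (11), $T=\Omega(\nu(\theta)/\theta^2)$. ∎

## 5 Choice of the Potential

We now choose the parameters. Say that *recovery takes at least $T$ rounds* if there is an execution as in Lemma 3.2 in which the preflow is not $\epsilon$-approximate during the first $T$ rounds after the second failure.

For Theorems 5.1 and 5.2, let $n_0$ be sufficiently large and assume
$$n_0\le m_0\le n_0^2,\qquad2^{-\sqrt{n_0}}\le\epsilon\le(\log n_0)^{-13}.\tag{12}$$
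Put $L^*=\lfloor\min(n_0,\epsilon^{-1/12})\rfloor$. Then $\log(n_0/\epsilon)=o(L^*)$, uniformly over this range.

We take $b=10^5n_0$ and $a=3\lceil m_0/n_0\rceil$. For $J\le L\le L^*$, the network has $n=\Theta(n_0)$ nodes and $m=\Theta(m_0)$ edges.

**Theorem 5.1** Assume (12). There is an instance with $n=\Theta(n_0)$ nodes and $m=\Theta(m_0)$ edges on which recovery by the algorithm of [8] takes $\Omega(m^2\epsilon^{-2}\log(mk))$ rounds. The number of commodities, the diameter, and the lengths of the paths of some feasible flow are all $O(\log(n/\epsilon))$.

*Proof:* Take $K=1$, $\theta=10\eta$ and $J=\lceil\log_2(1/\eta)\rceil$, so that $k=4J+2$. Since $2M\le m\le3M$, we have
$$\ln(mk)\le\alpha\eta\le12\log(3Mk).$$
Let $L$ be the least integer that is at least $J$ and at least $12\log(3Mk)$. Then $L=\Theta(\log(n/\epsilon))$, and (P1) holds.

The bounds on $\alpha\eta$ give (P3). The exponential potential satisfies $\phi(2x)\ge e^{\alpha x}\phi(x)$ for $x\ge0$. Thus $\phi(10\eta)\ge m\phi(5\eta)$, which gives (P2).

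Finally, $\nu(\theta)\ge\alpha\theta$. Theorem 4.4 gives $\Omega(\alpha/\eta)=\Omega(m^2\epsilon^{-2}\log(mk))$ rounds. ∎

**Remark:** When all costs are zero, the minimum-cost algorithm of [8] with cost tolerance $\delta$ is exponential balancing with $\alpha\eta=\Theta(\log(mk)+1/\delta)$. The same proof with $L=L^*$ shows that its recovery takes $\Omega(m^2\epsilon^{-2}(\log(mk)+1/\delta))$ rounds for $1\le1/\delta\le L^*/100$.

**Theorem 5.2** Assume (12), and let $2\le\Gamma\le m_0^{10}$. Let $\phi$ be a regular potential, possibly depending on $n_0,m_0,\epsilon$ and $\Gamma$, such that
$$\nu(x)\le L^*(1+m_0x/\epsilon)\quad\text{for all }x>0.\tag{13}$$
There is an instance with $\Theta(n_0)$ nodes, $m=\Theta(m_0)$ edges and $O(\Gamma m)$ commodities on which recovery by $\phi$-balancing takes $\Omega(m^2\epsilon^{-2}\log\Gamma)$ rounds.

*Proof:* Take $L=L^*$ and $J=\lceil\log_2(\sqrt\Gamma/\eta)\rceil$. Then (P1) holds, and (13) implies (P3).

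Define $\theta_0>0$ by $\phi(\theta_0)=\phi(5\eta)/\Gamma$. Since $\phi(x)/x^2$ is nondecreasing, $\theta_0\ge5\eta/\sqrt\Gamma\ge2^{-J}$. Let $\theta$ maximize $\nu(x)/x^2$ on $[\theta_0,5\eta]$. By (2),
$$\ln\Gamma=\int_{\theta_0}^{5\eta}\frac{\psi(x)}{\phi(x)}\,dx\le\int_{\theta_0}^{5\eta}\frac{2\nu(x)}x\,dx\le25\eta^2\,\frac{\nu(\theta)}{\theta^2}.$$

Let $K$ be the least integer with $KL\phi(\theta)\ge m\phi(5\eta)$. Then $KL\phi(\theta)\le2m\phi(5\eta)\le m\phi(10\eta)$, so (P2) holds. Also $K\le\lceil\Gamma m/L\rceil$, so $k=O(\Gamma mJ/L)=O(\Gamma m)$. Theorem 4.4 gives $\Omega(\eta^{-2}\log\Gamma)$ rounds. ∎

**Remark:** If $m_0=n_0$ and $\epsilon\le n_0^{-12}$, then $L=n_0$, and the instance has only $O(\Gamma\log(1/\epsilon))$ commodities.

The matching upper bound comes from the argument of [8, Theorem 3.2], with a smaller $\alpha$ and an even potential.

**Theorem 5.3** Let $0<\epsilon<1$ and $\phi(x)=\cosh(\alpha x)-1$, where $\alpha=4\epsilon^{-1}m\ln(2k)$. From any preflow in a feasible network, $\phi$-balancing is $\epsilon$-approximate at all times $t\ge256\,m^2\epsilon^{-2}\ln(2k)$.

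*Proof:* Treat the commodities individually. Let
$$\Psi=\sum_{i,v}\deg(v)\big(e^{\alpha h_i(v)}+e^{-\alpha h_i(v)}\big),\qquad F=\ln\frac{\Psi}{4mk}.$$
Since $|h_i|\le2$, we have $0\le F\le2\alpha$.

Let $g$ be an acyclic feasible flow. A round does at least as well as the update $\tau(g-f)$ with $\tau=F/(8\alpha^2)$. This update changes each share by at most $2\tau$, and the changes at $v$ sum to $-\tau\deg(v)h_i(v)$. Use $e^s\le1+s+s^2$ for $|s|\le1$, and Jensen's inequality for $y\ln y$. The new value of $\Psi$ is at most
$$\Psi\,(1-\tau F+4\tau^2\alpha^2)=\Psi\Big(1-\frac{F^2}{16\alpha^2}\Big).$$

Thus $F$ falls by at least $F^2/(16\alpha^2)$ in each round, and $F\le16\alpha^2/t$ after $t$ rounds. For the stated $t$ this gives $\Psi\le8mk^2$. By Jensen's inequality, every commodity then has
$$\sum_v\deg(v)|h_i(v)|\le\frac{2m\ln(4k^2)}{\alpha}=\epsilon.$$
The claim follows from (1). ∎

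This potential is regular, and it satisfies (13) when $k$ is polynomial in $m$. Hence, under (12) and for instances with at most $k$ commodities, where $m^{1+\Omega(1)}\le k\le m^{10}$, the best worst-case recovery time over the potentials of Theorem 5.2 is $\Theta(m^2\epsilon^{-2}\log k)$. In this range, none of them improves on the original algorithm by more than a constant factor.

## References

[1] B. Awerbuch and T. Leighton. A simple local-control approximation algorithm for multicommodity flow. In *Proc. 34th IEEE Symposium on Foundations of Computer Science*, 1993.

[2] B. Awerbuch and T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. In *Proc. 26th ACM Symposium on Theory of Computing*, 1994.

[3] L. Bronsard and R. V. Kohn. On the slowness of phase boundary motion in one space dimension. *Communications on Pure and Applied Mathematics*, 43, 1990.

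[4] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is complete for linear programming under nearly-linear time reductions. In *Proc. 49th ICALP*, 2022.

[5] L. Feuilloley, J. Hirvonen, and J. Suomela. Locally optimal load balancing. arXiv:1502.04511, 2015.

[6] B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan, and D. Zuckerman. Tight analyses of two local load balancing algorithms. *SIAM Journal on Computing*, 29:29–64, 1999.

[7] A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.

[8] A. Kamath, O. Palmon, and S. Plotkin. Simple and fast distributed multicommodity flow algorithm. Manuscript, Stanford University.

[9] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

[10] J. Li and T. Saranurak. Local Sherman's algorithm for multi-commodity flow. arXiv:2501.10632, 2025.

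[11] S. Muthukrishnan and T. Suel. Second-order methods for distributed approximate single- and multicommodity flow. In *Proc. RANDOM*, 1998.

[12] H. Okamura and P. D. Seymour. Multicommodity flows in planar graphs. *Journal of Combinatorial Theory, Series B*, 31, 1981.

[13] F. Otto and M. G. Reznikoff. Slow motion of gradient flows. *Journal of Differential Equations*, 237, 2007.
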